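\documentclass{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Tie-breaking by subcommittees that exchange only scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When a committee is partitioned into subcommittees, a coprimality condition of Bubboloni and Gori guarantees that ties can be broken neutrally and anonymously within subcommittees. We ask how long that takes if the subcommittees keep their ballots separate and, in each round, only publish scores for the $n$ alternatives. We prove that every committee with $h\ge 4^n$ members and $\gcd(h,n!)=1$ can be split into two subcommittees which need, in the worst case, $(\frac14-o(1))\ln n/\ln\ln n$ rounds to refine any efficient and neutral social choice correspondence determined by pairwise counts, such as the Borda count. That order is optimal. Under the coprimality condition, $(\frac{13}{2}+o(1))\ln n/\ln\ln n$ rounds suffice for every correspondence having the required symmetries, and about twice as many also preserve the immunity to the reversal bias. Under the same condition $O(\ln\ln h)$ rounds suffice too and, if the majority relation of a subcommittee of odd size is made public, each subcommittee needs to be heard only once.
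\end{abstract}

\section{Introduction}

Suppose that $h$ individuals rank $n$ alternatives, that they have agreed on a social choice correspondence ({\sc scc}), and that it returns several winners where one is needed. Moulin (1983) proved that an efficient, anonymous and neutral way to always select a single winner exists exactly when $\gcd(h,n!)=1$. Bubboloni and Gori (2016) showed that much more is possible if anonymity is only required within subcommittees $Y_1,\dots,Y_s$. As soon as $\gcd(|Y_1|,\dots,|Y_s|,n!)=1$, every {\sc scc} which is neutral and anonymous within subcommittees has a resolute refinement with those properties, and the immunity to the reversal bias can be kept too.

That condition may hold although no subcommittee is able to break ties alone. With five alternatives, for instance, subcommittees of five and six members can each be deadlocked, while together they never are. The refinements of Bubboloni and Gori exploit that fact by looking at the ballots of all the subcommittees at once. Bodies which sit separately usually behave in another way. One of them narrows down the tied alternatives and passes the shortlist to another, which may send it back; or each of them reports its plurality or Borda scores for the alternatives still in the race. It is then natural to ask whether the theorem can be improved so that the refinement is reached after a single pass, or at least after a bounded number of exchanges.

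In this paper we show that it cannot, and we find the order of the number of exchanges needed in large committees. We consider procedures in which, at every round, each subcommittee publishes a real score for each alternative. The scores may be any neutral function of its own anonymous ballots and of everything published before, so that shortlists and rankings with ties are special cases. If $\gcd(h,n!)=1$ and $h\ge4^n$, we split the committee into two subcommittees which need $\Omega(\ln n/\ln\ln n)$ rounds to refine any of the Pareto, Borda, Copeland, Minimax and Kemeny {\sc scc}s (Theorem \ref{lower}). Conversely, under the condition of Bubboloni and Gori, $O(\ln n/\ln\ln n)$ rounds suffice, even if one subcommittee speaks at a time and may only shorten the current shortlist (Theorem \ref{upper}). For smaller committees with $\gcd(h,n!)=1$ we determine the worst case up to a factor $O(\ln\ln\ln h)$. Finally, the obstruction is due to the use of scores: one published majority relation of an odd number of voters reduces the whole process to a single pass (Theorem \ref{pass}). All the results also cover neutrality within subclasses of alternatives.

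The closest earlier results concern refinements with access to the whole preference profile. Bubboloni and Gori (2021) extend their theorem to general groups of symmetries and to other kinds of outcomes. Do\u gan and Giritligil (2015) and Ozkes and Sanver (2021) give methods to refine anonymous and neutral rules, and Xia (2022) computes in polynomial time refinements which are anonymous and neutral wherever that is possible. Feys (2026) characterizes the orbits of the stabilizer of the available data as the finest outcome of a symmetric tie-breaking step; our problem is about iterating that step when the data are held by different bodies. Communication in voting has been measured in bits (Conitzer and Sandholm, 2005; Chevaleyre et al., 2009; Xia and Conitzer, 2010). Here messages may be arbitrarily long, and the only constraint on a score is symmetry. We know of no earlier bound on the number of rounds in this setting.

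The lower bound follows the classical scheme of showing that a symmetry survives each round (Angluin, 1980). Its main ingredient is a new construction of two permutation groups of coprime orders whose subgroups have long interlaced chains of orbit partitions. The upper bounds rest on the solvability of groups of odd order, which Babai and Luks (1983) used to label tournaments canonically. That relations can separate more than orbit partitions do is familiar in computational group theory (Jefferson et al., 2019).

\section{Preliminary definitions and facts}

\subsection{Groups and numbers}

All groups are finite. A function between sets on which a group acts is {\it equivariant} if it commutes with the action. Given a set $\Pi$ of primes, a $\Pi$-number is a positive integer whose prime divisors are all in $\Pi$, and $\Pi'$ denotes the set of the other primes. A Hall $\Pi'$-subgroup is a subgroup whose order is a $\Pi'$-number and whose index is a $\Pi$-number. Besides the prime number theorem, we use the following published results.

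\begin{itemize}
\item[(F1)] Every group of odd order is solvable (Feit and Thompson, 1963).
\item[(F2)] A solvable primitive permutation group of degree $d$ has order at most $d^{13/4}$ (P\'alfy, 1982; Wolf, 1982).
\item[(F3)] A solvable group of composition length $c\ge1$ has derived length $O(1+\ln c)$, with an absolute constant (Glasby, 1989).
\item[(F4)] A solvable group has Hall $\Pi'$-subgroups, they are conjugate, and every subgroup whose order is a $\Pi'$-number lies in one of them (Hall, 1928).
\item[(F5)] For every positive integer $\theta$, $\mathrm{lcm}(1,\dots,\theta)\le 3^\theta$ (Hanson, 1972).
\end{itemize}

\subsection{Social choice correspondences}

Let $N=\{1,\dots,n\}$ be the set of alternatives, $H=\{1,\dots,h\}$ the set of individuals, with $h\geq 2$, and $\mathcal{L}(N)$ the set of linear orders on $N$. The set of preference profiles is $\mathcal{P}=\mathcal{L}(N)^h$. Given $p\in\mathcal{P}$ and $\psi\in S_n$, we write $\psi p$ for the profile obtained by renaming each alternative $x$ as $\psi(x)$, and $\bar p$ for the profile obtained by reversing every order. We denote by $w_p(x,y)$ the number of individuals who prefer $x$ to $y$.

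Let $Y=\{Y_j\}_{j=1}^s$ be a partition of $H$ into subcommittees and $Z$ a partition of $N$ into subclasses. Let $W\le S_n$ be the group of the permutations mapping each subclass to itself, and $z$ the largest size of a subclass. We always assume $z\ge2$, as otherwise neutrality is void. The {\it tally} $\mu_j(p)$ is the multiset of the orders submitted by the members of $Y_j$.

A {\sc scc} $C$ associates a nonempty set $C(p)\subseteq N$ with each $p\in\mathcal{P}$. It is {\it $Y$-anonymous} if it only depends on the tallies; {\it $Z$-neutral} if $C(\psi p)=\psi C(p)$ for all $\psi\in W$; {\it efficient} if it never selects an alternative to which another one is unanimously preferred; {\it immune to the reversal bias} if $|C(p)|=1$ implies $C(\bar p)\ne C(p)$; {\it pairwise} if it only depends on $w_p$. The Pareto, Borda, Copeland, Minimax and Kemeny {\sc scc}s, denoted by $Par$, $Bor$, $Cop$, $Min$ and $Kem$, are pairwise, efficient, anonymous and neutral, and all but $Min$ are always immune to the reversal bias (Bubboloni and Gori, 2016, Section 3). A {\it resolute refinement} of $C$ is a function $f:\mathcal{P}\to N$ with $f(p)\in C(p)$ for all $p$. We identify it with a singleton-valued {\sc scc}.

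Consider the condition
\begin{equation}\label{gcd}
\gcd\left(|Y_1|,\dots,|Y_s|,z!\right)=1.
\end{equation}
By Bubboloni and Gori (2016, Theorems 7 and 8), it is necessary for the existence of an efficient, $Y$-anonymous and $Z$-neutral resolute {\sc scc}. It is also sufficient for every $Y$-anonymous and $Z$-neutral {\sc scc} [immune to the reversal bias] to have a resolute refinement with the same properties. Note that \eqref{gcd} implies that some subcommittee has odd size, and that it holds for every $Y$ if $\gcd(h,z!)=1$.

\subsection{Procedures}

A {\it score vector} is an element of $\mathbb{R}^N$, on which $S_n$ acts by permuting coordinates. We identify a subset of $N$ with its indicator vector, and a pair $(A,B)$ of subsets with the vector $1_A+2\cdot1_B$.

A {\it procedure with $r$ rounds} consists of an opening $o:\mathcal{P}\to\mathbb{R}^N$ depending only on the tallies, of report functions $\sigma_{i,j}$, and of a decision function $\delta$. At the profile $p$, the public {\it record} starts as $R_0=o(p)$. In round $i\in\{1,\dots,r\}$ every subcommittee $Y_j$ publishes the score vector
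\[
\sigma_{i,j}\left(\mu_j(p),R_{i-1}\right)\in\mathbb{R}^N,
\]
and $R_i$ is obtained by appending those $s$ reports to $R_{i-1}$. The {\it outcome} is $\delta(R_r)\in N$. The functions $\sigma_{i,j}$ and $\delta$ are defined on the arguments which occur for some profile, and $o$, $\sigma_{i,j}$ and $\delta$ are required to be $W$-equivariant. Thus the outcome is a $Y$-anonymous and $Z$-neutral function of $p$. A silent subcommittee publishes the zero vector, so that a procedure can always be padded with further rounds. Allowing several score vectors in one report would change nothing, since only finitely many lists of scores occur and they can be coded by single numbers.

Given a $Y$-anonymous and $Z$-neutral {\sc scc} $C$, a {\it $C$-procedure} is a procedure whose opening is $(C(p),C(\bar p))$ and whose outcome always belongs to $C(p)$. The tie to be broken is then known for free. A $C$-procedure is {\it sequential} if, until the winner is found, in each round exactly one subcommittee, determined by the record, speaks, and it publishes a nonempty subset of the last published set (of $C(p)$ in the first round).

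An opening is {\it pairwise} if it only depends on $w_p$. If $C$ is pairwise, then the opening of a $C$-procedure is pairwise, because $w_{\bar p}(x,y)=w_p(y,x)$.

\section{Main problem and results}

If some $|Y_j|$ is coprime to $z!$, for instance if the committee has a president, then one round is enough (see Section \ref{referrals}). The remaining cases of \eqref{gcd} raise the following problem.

\vspace{2mm}
\noindent{\bf Main problem.} {\it Assuming \eqref{gcd}, find how many rounds a $C$-procedure may need.}
\vspace{2mm}

Our main result is a lower bound. It holds for every pairwise opening, so that, for example, all the Borda, Copeland and Minimax scores of the whole committee may be announced at the start.

\begin{theorem}\label{lower}
For every $\varepsilon>0$ there exists $m_0$ with the following property. Assume that $\gcd(h,z!)=1$ and that $m=\min\{z,\log_4h\}\ge m_0$. Then there is a partition $Y$ of $H$ into two subcommittees, satisfying \eqref{gcd}, such that every procedure with a pairwise opening and an efficient outcome has more than
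\[
\left(\frac14-\varepsilon\right)\frac{\ln m}{\ln\ln m}
\]
rounds. In particular, that bound holds for every $C$-procedure when $C$ is pairwise, efficient and $Z$-neutral.
\end{theorem}

In order to state the converse, let $\ell(z)$ be the largest integer $\ell$ such that $\ell!\le2^\ell z^{13/4}$. By Stirling's formula, $\ell(z)=(\frac{13}{4}+o(1))\ln z/\ln\ln z$.

\begin{theorem}\label{upper}
Assume \eqref{gcd} and let $C$ be $Y$-anonymous and $Z$-neutral.
\begin{itemize}
\item[(i)] There is a sequential $C$-procedure with $2\ell(z)+1$ rounds.
\item[(ii)] There is a $C$-procedure with at most $\kappa(1+\ln\ln h)$ rounds, where $\kappa$ is an absolute constant.
\item[(iii)] If $C$ is immune to the reversal bias and $r$ is either of those bounds, then there is a $C$-procedure with at most $2r+1$ rounds whose outcome is immune to the reversal bias.
\end{itemize}
\end{theorem}

The two theorems immediately give the following statement about the classical {\sc scc}s.

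\begin{corollary}\label{classical}
Let $C\in\{Par,Bor,Cop,Min,Kem\}$, $Z=\{N\}$ and $\gcd(h,n!)=1$. Let $r^*$ be the maximum, over the partitions $Y$ of $H$, of the least number of rounds of a $C$-procedure. As $n\to\infty$, we have
\[
\left(\tfrac14-o(1)\right)\frac{\ln n}{\ln\ln n}\le r^*\le\left(\tfrac{13}{2}+o(1)\right)\frac{\ln n}{\ln\ln n}\qquad\mbox{if }h\ge4^n,
\]
\[
\left(\tfrac14-o(1)\right)\frac{\ln\ln h}{\ln\ln\ln h}\le r^*\le O(\ln\ln h)\qquad\mbox{if }h<4^n.
\]
If $C\neq Min$, the same bounds hold, with $13$ in place of $\frac{13}{2}$, when the outcome must also be immune to the reversal bias.
\end{corollary}

We do not close the gap in the second range, nor do we determine the best constant in the first one. Note also that these are worst-case bounds, and that the sizes of the two subcommittees in Theorem \ref{lower} are chosen to have many prime divisors. Small instances are given in Sections \ref{ex1} and \ref{ex2}.

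The last result shows that the restriction to scores cannot be dropped from Theorem \ref{lower}. Here we enlarge the model by putting a binary relation into the initial record.

\begin{theorem}\label{pass}
Assume \eqref{gcd} and let $C$ be $Y$-anonymous and $Z$-neutral. Fix a union of subcommittees having an odd number of members, and add its strict majority relation to the opening. Then there is a sequential $C$-procedure in which $Y_1,\dots,Y_s$ speak once each, in that order. If $C$ is immune to the reversal bias, then a $C$-procedure with $2s+1$ rounds gives an outcome immune to the reversal bias.
\end{theorem}

The proofs are given in Section \ref{appl}, on the basis of the next section.

\section{General theory}

\subsection{Ladders}

Let $X$ be a finite nonempty set. A {\it ladder of height $t$} on $X$ consists of two groups $\Gamma^0,\Gamma^1\le\mathrm{Sym}(X)$ and of partitions $\mathcal{Q}_0,\dots,\mathcal{Q}_t$ of $X$ such that:
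\begin{itemize}
\item[-] $\mathcal{Q}_0=\{X\}$, $\mathcal{Q}_{i+1}$ refines $\mathcal{Q}_i$ for all $i<t$, and $\mathcal{Q}_t$ contains no singleton;
\item[-] $\mathcal{Q}_i$ is the set of orbits of a subgroup $\Delta_i$ of $\Gamma^0$ if $i$ is even, and of $\Gamma^1$ if $i$ is odd.
\end{itemize}
If $X$ is contained in a subclass, we regard $\Gamma^0$ and $\Gamma^1$ as subgroups of $W$ fixing every alternative outside $X$.

\begin{lemma}\label{survive}
Consider a ladder of height $t$ on a subset $X$ of a subclass, and a procedure with $t$ rounds. Let $p\in\mathcal{P}$ be such that $o(p)$ is constant on $X$ and each tally $\mu_j(p)$ is fixed by $\Gamma^0$ or by $\Gamma^1$. Then the outcome at $p$ is not in $X$.
\end{lemma}

\begin{proof}
We show by induction that every vector in $R_i$ is constant on each cell of $\mathcal{Q}_i$. For $i=0$ that is an assumption. Let it hold for $i-1$. Both $\Delta_{i-1}$ and $\Delta_i$ map each cell of $\mathcal{Q}_{i-1}$ to itself, so that they fix $R_{i-1}$. One of them lies in $\Gamma^0$ and the other in $\Gamma^1$. Hence, for every $j$, one of them fixes the pair $(\mu_j(p),R_{i-1})$ and, by equivariance, the report of $Y_j$ in round $i$. That report is then constant on the cells of $\mathcal{Q}_{i-1}$ or on those of $\mathcal{Q}_i$, and in either case on those of $\mathcal{Q}_i$.

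It follows that $\Delta_t$ fixes $R_t$ and therefore $\delta(R_t)$. But $\Delta_t$ has no fixed point in $X$.
\end{proof}

\subsection{Existence of high ladders}

The difficulty is to make the orders of $\Gamma^0$ and $\Gamma^1$ coprime while keeping $X$ small. This section is devoted to the following result.

\begin{proposition}\label{ladder}
For every sufficiently large $t$ there is a ladder of height $t$ on a set of size $\nu\le\exp((4+o(1))\,t\ln t)$ such that $|\Gamma^0|$ and $|\Gamma^1|$ are odd, coprime and at most $2^{\nu-1}$.
\end{proposition}

Set $k=2t+1$ and $\eta=k^2\ln^2k$. By the prime number theorem, for large $k$ the interval $(\eta,2\eta]$ contains at least $2k^2$ primes. Dividing it into $k$ equal parts, we find $\xi\ge\eta\ge3k$ and $2k$ primes, none exceeding $2\eta$, in $[\xi,(1+1/k)\xi]$. Until the end of this section, all the primes considered are taken among those ones. Given a set $S$ of them, $\|S\|$ denotes their product. If $|S|\le k$ and $|S'|=|S|+1$, then
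\begin{equation}\label{ratio}
\|S'\|\ge\xi^{|S|+1}\ge\frac{\xi}{(1+1/k)^k}\,\|S\|\ge k\|S\|.
\end{equation}

\begin{lemma}\label{coins}
Let $1\le|S|\le k$ and $Q=\|S\|$. Every integer $y\ge kQ$ can be written as $y=cQ+\sum_{\pi\in S}d_\pi Q/\pi$, with integers $c\ge0$ and $0\le d_\pi<\pi$.
\end{lemma}

\begin{proof}
Choose $d_\pi\in\{0,\dots,\pi-1\}$ with $d_\pi Q/\pi\equiv y\pmod\pi$. Then $\sum_\pi d_\pi Q/\pi$ is congruent to $y$ modulo $Q$ and is less than $kQ$.
\end{proof}

Let $\mathbb{Z}_S=\prod_{\pi\in S}\mathbb{Z}/\pi\mathbb{Z}$, where $|S|\le k$. A {\it box} with {\it free set} $F\subseteq S$ is a subset of $\mathbb{Z}_S$ obtained by prescribing the coordinates outside $F$. Its size is $\|F\|$.

We now define how boxes are subdivided. For every $F$ with $5\le|F|\le k$, let $F_0$ be the set of its three smallest elements and $F_1=F\setminus F_0$. Fix a function $\lambda_F:\mathbb{Z}_{F_0}\to F_1$ taking each value $\pi\in F_1$ a number of times
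\[
e_\pi\ge\left\lfloor\|F_0\|/|F_1|\right\rfloor.
\]
The {\it children} of a box $D$ with free set $F$ are obtained by prescribing first a value $u\in\mathbb{Z}_{F_0}$ for the coordinates in $F_0$, and then a value for the coordinate $\lambda_F(u)$. They partition $D$ and have $|F|-4$ free primes. For each $\pi\in F_1$, exactly $e_\pi\pi$ of them have free set $F_1\setminus\{\pi\}$. The box $\mathbb{Z}_S$ is of generation $0$, and the children of a box of generation $i$ are of generation $i+1$.

The first property of that subdivision is that it can be fitted into any prescribed list of intermediate sizes.

\begin{lemma}\label{fit}
Let $D$ be a box with free set $F$, where $|F|\ge5$, and let $|D|=y_1+\dots+y_M$, where each $y_i$ is a product of $|F|-2$ distinct primes. Then the children of $D$ can be divided into $M$ families having total sizes $y_1,\dots,y_M$.
\end{lemma}

\begin{proof}
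Let $Q=\|F_1\|$. By \eqref{ratio}, $y_i\ge kQ$ for all $i$. Thus $M\le|D|/(kQ)=\|F_0\|/k$, and so $M\le e_\pi$ for all $\pi\in F_1$. By Lemma \ref{coins}, write
\[
y_i=c_iQ+\sum_{\pi\in F_1}d_{i\pi}\,Q/\pi.
\]
Give to the $i$-th family $d_{i\pi}$ children of size $Q/\pi$, for each $\pi$. There are enough of them, since $\sum_id_{i\pi}<M\pi\le e_\pi\pi$. Summing the displayed equalities and reducing modulo $\pi$, we see that $\pi$ divides $\sum_id_{i\pi}$. Hence the number of the remaining children of size $Q/\pi$ is a multiple of $\pi$, and they can be gathered into bundles of total size $Q$. Comparing total sizes, there are $\sum_ic_i$ bundles in all. Give $c_i$ of them to the $i$-th family.
\end{proof}

The second property is that all the generations come from one group involving no new prime. Let $T(S)$ be the group of the permutations of $\mathbb{Z}_S$ of the form
\[
(x_\pi)_{\pi\in S}\mapsto\left(x_\pi+g_\pi\big((x_{\pi'})_{\pi'<\pi}\big)\right)_{\pi\in S},
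\]
where the $g_\pi$ are arbitrary functions. It is an iterated wreath product of cyclic groups. Setting $m_\pi=\|\{\pi'\in S:\pi'<\pi\}\|$ and using $\pi\le2^{\pi-1}$, we get
\begin{equation}\label{order}
|T(S)|=\prod_{\pi\in S}\pi^{m_\pi}\le2^{\sum_\pi m_\pi(\pi-1)}=2^{\|S\|-1}.
\end{equation}

\begin{lemma}\label{orbits}
If $4i<|S|$, then the boxes of generation $i$ in $\mathbb{Z}_S$ are the orbits of a subgroup of $T(S)$.
\end{lemma}

\begin{proof}
Fix $\pi\in S$, and let $x,x'\in\mathbb{Z}_S$ agree in all the coordinates smaller than $\pi$. We claim that, in each generation, either $\pi$ is free in neither of the boxes containing $x$ and $x'$, or those two boxes have the same free set. That is clear in generation $0$. A prime which is not free in a box is not free in its children. So assume that the two boxes have the same free set $F$, with $\pi\in F$. If $\pi\in F_0$, then $\pi$ is free in none of their children. Otherwise all the elements of $F_0$ are smaller than $\pi$, so that $x$ and $x'$ determine the same $u\in\mathbb{Z}_{F_0}$ and their next boxes have the same free set. The claim follows by induction.

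Let $\tau_\pi$ add $1$ to $x_\pi$ if $\pi$ is free in the box of generation $i$ containing $x$, and fix $x$ otherwise. By the claim, $\tau_\pi\in T(S)$. The group generated by the $\tau_\pi$ maps each box of generation $i$ to itself and is transitive on it.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ladder}]
Choose disjoint sets $S^0$ and $S^1$ of $k$ and $k-1$ primes. Let $X=\mathbb{Z}_{S^0}$ and $\Gamma^0=T(S^0)$. Then
\[
\nu=|X|\le(2\eta)^k=\exp((4+o(1))\,t\ln t).
\]
By \eqref{ratio} and Lemma \ref{coins}, $\nu$ is a nonnegative integer combination of the numbers $\|S^1\|/\pi$ with $\pi\in S^1$. Thus there is a set $X'$ of size $\nu$ which is a disjoint union of copies of sets $\mathbb{Z}_{S^1\setminus\{\pi\}}$. Let $\Gamma^1\le\mathrm{Sym}(X')$ be the direct product of the corresponding groups $T(S^1\setminus\{\pi\})$. By \eqref{order}, $|\Gamma^0|$ and $|\Gamma^1|$ are odd, coprime and at most $2^{\nu-1}$.

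For $0\le i\le t$, let $\mathcal{Q}_i$ be the set of the boxes of generation $i/2$ in $X$ if $i$ is even, and the set of the boxes of generation $(i-1)/2$ in the copies forming $X'$ if $i$ is odd. Every box in $\mathcal{Q}_i$ has $k-2i\ge1$ free primes, so that it is not a singleton. By Lemma \ref{orbits}, $\mathcal{Q}_i$ is the set of orbits of a subgroup of $\Gamma^0$ or $\Gamma^1$, according to the parity of $i$. It remains to identify $X'$ with $X$ in such a way that each $\mathcal{Q}_{i+1}$ refines $\mathcal{Q}_i$.

We build functions $\alpha_i:\mathcal{Q}_{i+1}\to\mathcal{Q}_i$, for $0\le i<t$, such that:
\begin{itemize}
\item[(a)] for every $D\in\mathcal{Q}_i$, the sizes of the boxes in $\alpha_i^{-1}(D)$ add up to $|D|$;
\item[(b)] if $i\ge1$, every $E\in\mathcal{Q}_{i+1}$ is a child of $\alpha_{i-1}(\alpha_i(E))$.
\end{itemize}
The function $\alpha_0$ is constant. Assume that $\alpha_{i-1}$ is defined, with $1\le i<t$, and let $D\in\mathcal{Q}_{i-1}$. The box $D$ has at least five free primes, the boxes in $\alpha_{i-1}^{-1}(D)$ have two free primes fewer, and their sizes add up to $|D|$. By Lemma \ref{fit}, the children of $D$ can be distributed among those boxes so that each box receives a family of its own total size. Doing that for every $D$ defines $\alpha_i$.

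By (a), there is a bijection between $X$ and $X'$ identifying each $D\in\mathcal{Q}_{t-1}$ with the union of the boxes in $\alpha_{t-1}^{-1}(D)$. Assume that, under this identification, each $D\in\mathcal{Q}_i$ is the union of the boxes in $\alpha_i^{-1}(D)$, where $i\geq 1$. A box $D'\in\mathcal{Q}_{i-1}$ is the union of its children which, by (b), are the boxes in $\alpha_i^{-1}(\alpha_{i-1}^{-1}(D'))$. Therefore $D'$ is the union of the boxes in $\alpha_{i-1}^{-1}(D')$. By downward induction, $\mathcal{Q}_{i+1}$ refines $\mathcal{Q}_i$ for all $i<t$.
\end{proof}

\subsection{Selectors and referrals}\label{referrals}

We turn to the upper bounds. A {\it selector} is defined as a procedure, except that its opening is an arbitrary nonempty set $A\subseteq N$, given together with $p$, its reports are subsets of $N$, and its outcome $g(p,A)$ must belong to $A$. Running a selector on $A=C(p)$ gives a $C$-procedure.

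The next lemma is the argument on orbit representatives of Bubboloni and Gori (2016, Section 5.4).

\begin{lemma}\label{choice}
Let $W$ act on a set $I$. For each $\iota\in I$, let $\mathcal{A}(\iota)$ be a nonempty family of subsets of $N$, each of them fixed by the stabilizer of $\iota$. If $\mathcal{A}(\psi\iota)=\psi\mathcal{A}(\iota)$ for all $\psi\in W$ and $\iota\in I$, then there is an equivariant function $\sigma$ with $\sigma(\iota)\in\mathcal{A}(\iota)$ for all $\iota$.
\end{lemma}

\begin{proof}
Choose $\sigma(\iota)$ for one $\iota$ in each orbit, and set $\sigma(\psi\iota)=\psi\sigma(\iota)$. That is well defined because the stabilizer of $\iota$ fixes $\sigma(\iota)$.
\end{proof}

At any stage, the {\it current group} of $Y_j$ is the stabilizer in $W$ of $\mu_j(p)$ and of the record. It can only decrease as the record grows. Since $S_n$ acts freely on $\mathcal{L}(N)$, a tally fixed by a group is a sum of orbits having the size of that group. Hence the order of the current group of $Y_j$ divides $|Y_j|$.

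Let $B$ be a nonempty set which is in the record, or is an equivariant function of it. Then $B$ is a union of orbits of the current group of $Y_j$. To {\it refer $B$ to $Y_j$} means that $Y_j$ publishes one of those orbits, say $D$. Note that
\begin{equation}\label{size}
|D|\mbox{ divides }|Y_j|\quad\mbox{and}\quad|D|\le z.
\end{equation}
By Lemma \ref{choice}, the choice of $D$ can be made equivariant. We may also require $D$ to be of minimum size, or impose any other condition on its size which depends only on the sizes of the sets in the record and is met by some orbit in $B$. In particular, by \eqref{size}, one referral gives a singleton when $\gcd(|Y_j|,z!)=1$.

\subsection{Three selectors}

Throughout this section we assume \eqref{gcd}. In the first two propositions we number the subcommittees so that $|Y_1|$ is odd. By (F1), the current group of $Y_1$ is then solvable.

\begin{proposition}\label{sel1}
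There is a sequential selector with $2\ell(z)+1$ rounds.
\end{proposition}

\begin{proof}
Refer $A$ to $Y_1$, obtaining $A_0$. Assume that $Y_1$ has just published $A_i$, with $|A_i|>1$. Let $\theta_i$ be the largest prime power dividing $|A_i|$, and let $\pi$ be its prime. Since $\pi\le z$, by \eqref{gcd} there is a least $j$ such that $\pi$ does not divide $|Y_j|$. Refer $A_i$ to $Y_j$, asking for an orbit $B_i$ of minimum size. By \eqref{size}, no orbit has size divisible by $\pi$, so that $A_i$ contains at least two orbits and $|B_i|\le|A_i|/2$. Then refer $B_i$ to $Y_1$, asking for an orbit $A_{i+1}$ of size not divisible by $\pi$. Such an orbit exists because $\pi$ does not divide $|B_i|$.

The process ends with $A_\ell=\{x\}$, for some $\ell$, after $2\ell+1$ rounds. We must show that $\ell\le\ell(z)$, and we may assume $\ell\ge1$. For $i<\ell$, $|A_i|$ divides $\mathrm{lcm}(1,\dots,\theta_i)$, so that (F5) gives $2^{\ell-i}\le|A_i|\le4^{\theta_i}$. Therefore
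\begin{equation}\label{below}
\prod_{i=0}^{\ell-1}\theta_i\ge\frac{\ell!}{2^\ell}.
\end{equation}

Let $\Lambda_i$ be the current group of $Y_1$ at the moment it chooses $A_i$. Then $\Lambda_0\ge\dots\ge\Lambda_\ell$, and $A_i$ is the $\Lambda_i$-orbit of $x$. Choose a chain $M_0<\dots<M_e=\Lambda_0$ in which $M_0$ is the stabilizer of $x$ in $\Lambda_0$ and each group is maximal in the next. Let $K_c\le M_{c-1}$ be the kernel of the action of $M_c$ on the cosets of $M_{c-1}$. Define
\[
\Phi_i=\prod_{c=1}^e[\Lambda_i\cap M_c:\Lambda_i\cap K_c],\qquad
\Psi_i=\prod_{c=1}^e[\Lambda_i\cap M_{c-1}:\Lambda_i\cap K_c].
\]
The group $M_c/K_c$ is solvable and primitive of degree $[M_c:M_{c-1}]$. Those degrees have product $|A_0|$, so that (F2) gives $\Phi_0\le|A_0|^{13/4}\le z^{13/4}$.

The $c$-th factors of $\Phi_i$ and $\Psi_i$ are the orders of the images of $\Lambda_i\cap M_c$ and $\Lambda_i\cap M_{c-1}$ in $M_c/K_c$. Thus $\Phi_{i+1}$ divides $\Phi_i$ and $\Psi_{i+1}$ divides $\Psi_i$. Moreover $\Phi_i/\Psi_i=[\Lambda_i:\Lambda_i\cap M_0]=|A_i|$, whence
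\[
\frac{\Phi_i}{\Phi_{i+1}}\,|A_{i+1}|=\frac{\Psi_i}{\Psi_{i+1}}\,|A_i|.
\]
As $\theta_i$ divides $|A_i|$ and is coprime to $|A_{i+1}|$, it divides $\Phi_i/\Phi_{i+1}$. It follows that $\prod_{i<\ell}\theta_i\le\Phi_0\le z^{13/4}$. Together with \eqref{below}, that gives $\ell\le\ell(z)$.
\end{proof}

The second selector uses averaging over sets of coprime sizes, a standard device in the cohomology of finite groups.

\begin{proposition}\label{sel2}
There is a selector with $O(1+\ln\ln h)$ rounds.
\end{proposition}

\begin{proof}
Let $\Lambda$ be the current group of $Y_1$ before the first round, and let $\Lambda=\Lambda^{(0)}\ge\Lambda^{(1)}\ge\cdots$ be its derived series. The composition length of $\Lambda$ is at most $\log_2h$. By (F3), $\Lambda^{(d)}$ is trivial for some $d=O(1+\ln\ln h)$ depending only on $h$.

Refer $A$ to $Y_1$, obtaining an orbit $B_0$ of $\Lambda$. Assume that an orbit $B_i\subseteq A$ of $\Lambda^{(i)}$ has been published. In one round, refer $B_i$ to all the subcommittees, obtaining $D_1,\dots,D_s\subseteq B_i$. By \eqref{size} and \eqref{gcd}, $\gcd(|D_1|,\dots,|D_s|)=1$. Fix integers $c_1,\dots,c_s$, depending only on those sizes, such that $\sum_jc_j|D_j|=1$.

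Let $\mathcal{E}$ be the set of the orbits of $\Lambda^{(i+1)}$ in $B_i$, and let $E(x)\in\mathcal{E}$ be the one containing $x$. The group $\Lambda^{(i)}$ induces on $\mathcal{E}$ a transitive abelian group $V$, in which only the identity has a fixed point. Writing $V$ additively, for $E,E'\in\mathcal{E}$ there is then a unique element $E'-E$ of $V$ which maps $E$ to $E'$. Pick $E_0\in\mathcal{E}$ and set
\[
B_{i+1}=E_0+\sum_{j=1}^sc_j\sum_{x\in D_j}\big(E(x)-E_0\big)\in\mathcal{E}.
\]
The coefficients add up to $1$, so that $B_{i+1}$ does not depend on $E_0$. It is therefore an equivariant function of $\mu_1(p)$ and of the record, and $Y_1$ publishes it in the next round. After $2d+1$ rounds we reach $B_d$, which is a singleton.
\end{proof}

\begin{proposition}\label{sel3}
If the strict majority relation of a fixed union of subcommittees having odd size is added to the opening, then there is a sequential selector in which $Y_1,\dots,Y_s$ speak once each, in that order.
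\end{proposition}

\begin{proof}
Let $G_j$ be the stabilizer in $W$ of the record after $j$ rounds. The majority relation is a tournament, and an involution would reverse one of its arcs. Thus $G_j$ has odd order and is solvable. By Lemma \ref{choice}, choose an orbit $A_0\subseteq A$ of $G_0$ as an equivariant function of the opening. No round is needed for that.

Assume that $A_{j-1}$ is an orbit of $G_{j-1}$, and let $\Pi$ be the set of the primes dividing its size. Let $\Lambda\le G_{j-1}$ be the current group of $Y_j$, and let $L$ be a Hall $\Pi'$-subgroup of $\Lambda$. The stabilizer in $G_{j-1}$ of a point of $A_{j-1}$ has index a $\Pi$-number, so that it contains a Hall $\Pi'$-subgroup of $G_{j-1}$. By (F4), $L$ lies in a conjugate of that stabilizer, that is, $L$ fixes some $x\in A_{j-1}$. The size of the $\Lambda$-orbit of $x$ divides $[\Lambda:L]$, and so it is a $\Pi$-number.

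We may then refer $A_{j-1}$ to $Y_j$, asking for an orbit $A_j$ whose size is a $\Pi$-number. Since $\Lambda$ fixes the new record, $\Lambda\le G_j$ and $A_j$ is an orbit of $G_j$, which allows us to continue. At the end, every prime dividing $|A_s|$ divides each $|A_j|$. By \eqref{size}, it divides each $|Y_j|$ and is at most $z$. By \eqref{gcd}, $|A_s|=1$.
\end{proof}

\subsection{The reversal bias}

\begin{proposition}\label{reversal}
Assume \eqref{gcd} and let $C$ be $Y$-anonymous, $Z$-neutral and immune to the reversal bias. If there is a selector $g$ with $r$ rounds, then there is a $C$-procedure with $2r+1$ rounds whose outcome is immune to the reversal bias. The same holds if both openings include the majority relation of Proposition \ref{sel3}.
\end{proposition}

\begin{proof}
Each subcommittee obtains $\mu_j(\bar p)$ from $\mu_j(p)$, and the majority relation at $\bar p$ is the reverse of the one at $p$. Since a pair of subsets is a single score vector, $g$ can be run at $p$ and at $\bar p$ in parallel. In $r$ rounds, compute $x=g(p,C(p))$ and $x'=g(\bar p,C(\bar p))$. If $x=x'$, use $r$ further rounds to compute those among
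\[
y=g(p,C(p)\setminus\{x\}),\qquad y'=g(\bar p,C(\bar p)\setminus\{x\})
\]
whose second argument is nonempty. Define the outcome $f(p)\in C(p)$ as follows.
\begin{itemize}
\item[-] If $x\ne x'$ or $|C(p)|=1$, then $f(p)=x$.
\item[-] Otherwise, if $|C(\bar p)|=1$ or $y\ne y'$, then $f(p)=y$.
\item[-] In the remaining case, a fixed subcommittee of odd size publishes, in one more round, its majority winner between $x$ and $y$, and that is $f(p)$.
\end{itemize}
We check that $f(p)\ne f(\bar p)$. If $x\ne x'$, the two outcomes are $x$ and $x'$. Let then $x=x'$. By the immunity of $C$, the sets $C(p)$ and $C(\bar p)$ are not both singletons. If exactly one of them is, then exactly one of the two outcomes is $x$. If neither is and $y\ne y'$, the outcomes are $y$ and $y'$. Finally, if $y=y'$, they are the winners of opposite strict majorities between $x$ and $y$.
\end{proof}

\section{Some applications}\label{appl}

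\subsection{Proof of Theorem \ref{lower}}

We may assume $\varepsilon<\frac14$. Let $t=\lceil(\frac14-\varepsilon)\ln m/\ln\ln m\rceil$. For $m$ large enough, Proposition \ref{ladder} gives a ladder of height $t$ on a set $X$ of size $\nu\le m$. As $\nu\le z$, we may take $X$ inside a subclass.

The numbers $a=|\Gamma^0|$ and $b=2|\Gamma^1|$ are coprime, and $ab<4^\nu\le h$. Choose $v\in\{1,\dots,a\}$ with $vb\equiv h\pmod a$. Then $h=ua+vb$ for some integer $u\ge1$. Split $H$ into $Y_1$ and $Y_2$, with $|Y_1|=ua$ and $|Y_2|=vb$. Since $\gcd(h,z!)=1$, condition \eqref{gcd} holds.

Let $q\in\mathcal{L}(N)$ rank $X$ above $N\setminus X$, and let $q'$ be obtained from $q$ by reversing the order within $X$ only. Consider a profile $p$ in which $Y_1$ submits $u$ copies of $\gamma q$ for each $\gamma\in\Gamma^0$, while $Y_2$ submits $v$ copies of $\gamma q$ and $v$ copies of $\gamma q'$ for each $\gamma\in\Gamma^1$. Then $\mu_1(p)$ is fixed by $\Gamma^0$ and $\mu_2(p)$ is fixed by $\Gamma^1$.

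Given distinct $x,y\in X$, exactly half of the members of $Y_2$ prefer $x$ to $y$. Moreover, all the individuals rank $N\setminus X$ below $X$ and in the same order. It follows that $w_{\gamma p}=w_p$ for all $\gamma\in\Gamma^0$. A pairwise opening then satisfies $o(p)=o(\gamma p)=\gamma o(p)$ and, since $\Gamma^0$ is transitive on $X$, it is constant on $X$.

By Lemma \ref{survive}, a procedure with that opening and at most $t$ rounds selects at $p$ an alternative outside $X$. Every element of $X$ is unanimously preferred to it, so that the outcome is not efficient. \hfill$\Box$

\subsection{Proof of Theorems \ref{upper} and \ref{pass}}

Running on $A=C(p)$ the selectors of Propositions \ref{sel1}, \ref{sel2} and \ref{sel3}, we get Theorem \ref{upper}(i), Theorem \ref{upper}(ii) and the first statement of Theorem \ref{pass}, respectively. The statements on the reversal bias follow from Proposition \ref{reversal}. \hfill$\Box$

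\vspace{2mm}

We remark that the parity assumption in Theorem \ref{pass} cannot be removed. With the notation of the proof of Theorem \ref{lower}, consider three subcommittees of sizes $a$, $a$ and $b$, which satisfy \eqref{gcd}. Let the first submit the orders $\gamma q$ and the second the orders $\gamma q'$, for $\gamma\in\Gamma^0$, and let the third submit $\gamma q$ and $\gamma q'$ for $\gamma\in\Gamma^1$. Then $w_p$ is fixed by every permutation of $X$, and the proof of Lemma \ref{survive} is unaffected if $w_p$ is put into the record. Thus, for that committee of even size, $t$ rounds are not enough to refine an efficient, neutral and pairwise {\sc scc}, even when all the pairwise counts of the whole committee are public.

\subsection{Eleven individuals and five alternatives}\label{ex1}

Let $n=5$, $Z=\{N\}$, $|Y_1|=5$ and $|Y_2|=6$. Since $\gcd(11,5!)=1$, the undivided committee could break every tie in one round. The groups $\Gamma^0=\langle(1\,2\,3\,4\,5)\rangle$ and $\Gamma^1=\langle(1\,2)(3\,4\,5)\rangle$ give a ladder of height $1$. Let $q$ be the order $1\succ3\succ4\succ5\succ2$, and let $Y_1$ and $Y_2$ submit the orbits of $q$ under $\Gamma^0$ and $\Gamma^1$. In both subcommittees each alternative has average rank $3$, so that $Bor(p)=Bor(\bar p)=N$. By Lemma \ref{survive}, there is no $Bor$-procedure with one round.

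Two rounds are enough. By \eqref{size}, a referral to $Y_2$ leaves at most three alternatives, and a further referral to $Y_1$ leaves one.

\subsection{One hundred and seven individuals and twelve alternatives}\label{ex2}

Let $n=12$, $Z=\{N\}$, $|Y_1|=72$ and $|Y_2|=35$, and note that $\gcd(107,12!)=1$. Let $\Gamma^0$ be generated by $(1\,2\,3\,4\,5\,6)$ and by the involution exchanging $i$ and $i+6$ for all $i\le6$. It is transitive and has order $72$. It contains $(1\,3\,5)(2\,4\,6)$ and $(7\;10)(8\;11)(9\;12)$, which generate a group with orbits
\[
\{1,3,5\},\quad\{7,10\},\quad\{2,4,6\},\quad\{8,11\},\quad\{9,12\}.
\]
Let $\Gamma^1=\langle(1\;3\;5\;7\;10)(2\;4\;6\;8\;11\;9\;12)\rangle$, which has order $35$. Its two orbits are unions of the five sets above, so that we have a ladder of height $2$.

Let $Y_1$ and $Y_2$ submit the orbits of any linear order under $\Gamma^0$ and $\Gamma^1$. Each alternative is ranked first by some member of $Y_1$ and last by another, whence $Par(p)=Par(\bar p)=N$. By Lemma \ref{survive}, every $Par$-procedure needs at least three rounds. In particular, a single pass fails whichever subcommittee speaks first. By Theorem \ref{pass}, it succeeds as soon as the majority relation of $Y_2$ is made public.

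\vspace{8mm}

\noindent{\Large{\bf References}}

\vspace{2mm}

\noindent Angluin, D., 1980. Local and global properties in networks of processors. Proceedings of the 12th ACM Symposium on Theory of Computing, 82-93.
\vspace{2mm}

\noindent Babai, L., Luks, E.M., 1983. Canonical labeling of graphs. Proceedings of the 15th ACM Symposium on Theory of Computing, 171-183.
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2016. Resolute refinements of social choice correspondences. Mathematical Social Sciences 84, 37-49. arXiv:1506.06069.
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2021. Breaking ties in collective decision-making. Decisions in Economics and Finance 44, 411-457.
\vspace{2mm}

\noindent Chevaleyre, Y., Lang, J., Maudet, N., Ravilly-Abadie, G., 2009. Compiling the votes of a subelectorate. Proceedings of the 21st International Joint Conference on Artificial Intelligence.
\vspace{2mm}

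\noindent Conitzer, V., Sandholm, T., 2005. Communication complexity of common voting rules. Proceedings of the 6th ACM Conference on Electronic Commerce, 78-87.
\vspace{2mm}

\noindent Do\u gan, O., Giritligil, A.E., 2015. Anonymous and neutral social choice: existence results on resoluteness. Murat Sertel Center for Advanced Economic Studies, Working Paper 2015-01.
\vspace{2mm}

\noindent Feit, W., Thompson, J.G., 1963. Solvability of groups of odd order. Pacific Journal of Mathematics 13, 775-1029.
\vspace{2mm}

\noindent Feys, F.M.V., 2026. An axiomatic theory of tie-breaking: impossibility, characterization, and decomposition. arXiv:2605.22846.
\vspace{2mm}

\noindent Glasby, S.P., 1989. The composition and derived lengths of a soluble group. Journal of Algebra 120, 406-413.
\vspace{2mm}

\noindent Hall, P., 1928. A note on soluble groups. Journal of the London Mathematical Society 3, 98-105.
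\vspace{2mm}

\noindent Hanson, D., 1972. On the product of the primes. Canadian Mathematical Bulletin 15, 33-37.
\vspace{2mm}

\noindent Jefferson, C., Pfeiffer, M., Waldecker, R., 2019. New refiners for permutation group search. Journal of Symbolic Computation 92, 70-92.
\vspace{2mm}

\noindent Moulin, H., 1983. {\it The strategy of social choice}. North Holland.
\vspace{2mm}

\noindent Ozkes, A.I., Sanver, M.R., 2021. Anonymous, neutral, and resolute social choice revisited. Social Choice and Welfare 57, 97-113.
\vspace{2mm}

\noindent P\'alfy, P.P., 1982. A polynomial bound for the orders of primitive solvable groups. Journal of Algebra 77, 127-137.
\vspace{2mm}

\noindent Wolf, T.R., 1982. Solvable and nilpotent subgroups of $GL(n,q^m)$. Canadian Journal of Mathematics 34, 1097-1111.
\vspace{2mm}

\noindent Xia, L., 2022. Most equitable voting rules. arXiv:2205.14838.
\vspace{2mm}

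\noindent Xia, L., Conitzer, V., 2010. Compilation complexity of common voting rules. Proceedings of the 24th AAAI Conference on Artificial Intelligence.

\end{document}
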